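# The Hinge Loss with a Reject Option as an Average over Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartlett and Wegkamp (2008) proved that the excess risk of a binary classifier with a reject option is at most a constant times its excess risk under a generalized hinge loss. We give a short proof of this comparison theorem. After rescaling, and up to a nonnegative remainder, the generalized hinge loss is the average of the reject losses over all thresholds in $[0,1]$. The decision made at a threshold $\delta$ is also made at every smaller threshold or at every larger one. These two facts give the theorem, with optimal constants, without minimizing the conditional surrogate risk or distinguishing cases for $\mathbb P(Y=1|X)$. The same average also gives a short proof of their theorem on fast rates.

**Keywords:** convex surrogate loss, excess risk, hinge loss, margin condition, randomized rounding, reject option

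## 1. Introduction

Let $(X,Y)$ be a random pair in $\mathcal X\times\{-1,+1\}$ and put $\eta(x)=\mathbb P\{Y=1|X=x\}$. A classifier with a *reject option* either guesses the label or declines to do so, a decision that we code as $0$. A wrong guess costs $1$ and a rejection costs $d$, where $0<d\le 1/2$. Given $X=x$, the decisions $-1,0,+1$ have expected costs

$$\kappa_x(-1)=\eta(x),\qquad \kappa_x(0)=d,\qquad \kappa_x(1)=1-\eta(x).$$

The Bayes rule $f_d^*$ takes a cheapest decision (Chow, 1970). It equals $-1$ if $\eta(x)<d$, equals $+1$ if $\eta(x)>1-d$, and equals $0$ otherwise. Its risk is $L_d^*=\mathbb E\min\{\eta(X),1-\eta(X),d\}$. The *regret* of a decision $b$ is

$$R_x(b)=\kappa_x(b)-\kappa_x(f_d^*(x))\ge 0 .$$

A measurable function $f:\mathcal X\to\mathbb R$ and a threshold $0\le t<1$ give the decision $\operatorname{sgn}_t f(x)$, where $\operatorname{sgn}_t z=\operatorname{sgn}(z)\mathbf 1[|z|>t]$. The loss of this decision is $\ell_{d,t}(yf(x))$, with

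$$\ell_{d,t}(z)=\mathbf 1[z<-t]+d\,\mathbf 1[|z|\le t].$$

Conditioning on $X$ shows that the risk $L_{d,t}(f)=\mathbb E\ell_{d,t}(Yf(X))$ satisfies

$$L_{d,t}(f)-L_d^*=\mathbb E R_X(\operatorname{sgn}_t f(X)).\tag{1}$$

Bartlett and Wegkamp (2008) introduced a convex surrogate $\phi_d$ for this loss. Their main comparison theorem (their Theorem 2) bounds (1) by a multiple of the excess $\phi_d$-risk. Their proof first minimizes the conditional $\phi_d$-risk over the real line. It then computes the infimum over each of six intervals, and compares the results with the regrets of the three decisions in three ranges of $\eta$. Wegkamp (2007) and Wegkamp and Yuan (2011) apply the theorem to $\ell_1$-penalized classifiers, and Yuan and Wegkamp (2010) study other convex surrogates.

Two later approaches bear on the same inequality. Ramaswamy et al. (2015) obtain multiclass versions. Their Section 6 states a bound that specializes to (4) below; that preprint gives the proof for $d=1/2$ and omits it for $d<1/2$. Frongillo and Waggoner (2021) prove a linear bound for every consistent polyhedral surrogate by reducing to finitely many conditional distributions. To obtain the present theorem in that way, one must still find the minimizers of the conditional $\phi_d$-risk and compute the constant at $\eta\in\{0,d,1-d,1\}$. The proof given here needs neither the reduction nor these computations. For positive thresholds, the only property of the regrets it uses is that they are nonnegative.

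Our tool is randomized rounding, which is well known. Kalai et al. (2008) use a uniform random threshold to pass from absolute loss to classification error; see Gopalan et al. (2026, Remark 2.13) for the version with the ordinary hinge loss. Closest to our starting point is the online predictor of Neu and Zhivotovskiy (2020, Section 2), which abstains with probability $1-|z|$ at a score $z\in[-1,1]$. After a change of variable, their formula for its expected loss is our identity (2) on $[-1,1]$. A related decomposition of scores into points of $\{-1,0,1\}^k$ is used by Finocchiaro et al. (2022) for the Lovász hinge. The step we add is to compare the randomized rule with a fixed threshold: at every $x$, the two agree with probability at least $\min\{\delta,1-\delta\}$.

Section 2 proves the comparison theorem. Section 3 uses the same identity to prove the fast rates of Bartlett and Wegkamp (2008, Theorem 12). Neither proof relies on a result from the works cited.

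## 2. The Generalized Hinge Loss as an Average

With $a=(1-d)/d\ge1$, the generalized hinge loss is

$$\phi_d(z)=\max\{0,\;1-z,\;1-az\}.$$

It is undefined at $d=0$, which is why we take $d>0$ throughout. Write $L_{\phi_d}(f)=\mathbb E\phi_d(Yf(X))\in[0,\infty]$ and $L_{\phi_d}^*=L_{\phi_d}(f_d^*)$.

**Proposition 1** *Let $h(z)=(1-d)\max\{0,-1-z\}$. For all $z\in\mathbb R$,*

$$d\,\phi_d(z)=\int_0^1\ell_{d,t}(z)\,\mathrm dt+h(z).\tag{2}$$

*Consequently $dL_{\phi_d}^*=L_d^*$, and every measurable $f$ satisfies*

$$d\left(L_{\phi_d}(f)-L_{\phi_d}^*\right)\ge\mathbb E\int_0^1R_X(\operatorname{sgn}_t f(X))\,\mathrm dt.\tag{3}$$

*In particular, $f_d^*$ minimizes $L_{\phi_d}$.*

**Proof** Put $u=\min\{|z|,1\}$. The integrand in (2) equals $\mathbf 1[z<0]$ for $0\le t<u$ and equals $d$ for $u\le t<1$. If $z\ge0$, the integral is $d(1-u)=d\phi_d(z)$. If $z<0$, it is $d+(1-d)u$, while $d\phi_d(z)=d+(1-d)|z|$. This proves (2).

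By Tonelli's theorem,

$$dL_{\phi_d}(f)=\int_0^1L_{d,t}(f)\,\mathrm dt+\mathbb Eh(Yf(X)).$$

For $f=f_d^*$ the right side is $L_d^*$, because $\operatorname{sgn}_tf_d^*=f_d^*$ for $0\le t<1$ and $h$ vanishes on $[-1,1]$. Subtracting, and using (1) and $h\ge0$, gives (3). ■

**Theorem 2** *Let $0<d\le1/2$ and let $f$ be measurable. For every $0<\delta<1$,*

$$L_{d,\delta}(f)-L_d^*\le\frac{d}{\min\{\delta,1-\delta\}}\left(L_{\phi_d}(f)-L_{\phi_d}^*\right).\tag{4}$$

*For $d=1/2$, where $\phi_{1/2}(z)=\max\{0,1-z\}$, we also have*

$$\mathbb P\{Yf(X)<0\}-\mathbb E\min\{\eta(X),1-\eta(X)\}\le L_{\phi_{1/2}}(f)-L_{\phi_{1/2}}^*.\tag{5}$$

**Remark 3** *This contains all three assertions of Theorem 2 of Bartlett and Wegkamp (2008). For $0<\delta\le1/2$, the factor in (4) is their $d/\delta$. For $1/2\le\delta\le1-d$, it is $d/(1-\delta)$, which is at most their factor $1$. Their third assertion is (5), a result of Zhang (2004).*

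**Proof** [Proof of Theorem 2] Fix $x$ and write $b_t=\operatorname{sgn}_tf(x)$. If $|f(x)|>\delta$, then $b_t=b_\delta$ for all $t\le\delta$. Otherwise $b_t=b_\delta$ for all $t\ge\delta$. Since $R_x\ge0$,

$$\int_0^1R_x(b_t)\,\mathrm dt\ge\min\{\delta,1-\delta\}\,R_x(b_\delta).$$

Take expectations and apply (1) and (3) to obtain (4).

If $d=1/2$, then $R_x(0)=\frac12\{R_x(-1)+R_x(1)\}$, so $R_x(0)\ge\frac12R_x(b_0)$. Each $b_t$ is either $b_0$ or $0$, and hence $R_x(b_t)\ge\frac12R_x(b_0)$ for all $t$. By (1) and (3), the right side of (5) is at least $L_{1/2,0}(f)-L_{1/2}^*$. This proves (5), because $L_{1/2,0}(f)\ge\mathbb P\{Yf(X)<0\}$ and $L^*_{1/2}=\mathbb E\min\{\eta(X),1-\eta(X)\}$. ■

**Remark 4** *For $d<1/2$, the factor in (4) is optimal for every $\delta$. To see this, note that (3) is an equality when $|f|\le1$. For $\eta\equiv1$ and $f\equiv\delta$, the ratio of the two excess risks is therefore $d/(1-\delta)$. For $\eta\equiv1/2$ and $f\equiv z\in(\delta,1)$, the ratio is $d/z$, which tends to $d/\delta$ as $z\downarrow\delta$.*

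## 3. The Margin Condition and Fast Rates

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. Write $\mathrm Pg=\mathbb Eg(X,Y)$ and $\mathbb P_ng=n^{-1}\sum_ig(X_i,Y_i)$. The excess loss of $f$ is

$$g_f(x,y)=\phi_d(yf(x))-\phi_d(yf_d^*(x)).$$

Thus $\mathrm Pg_f=L_{\phi_d}(f)-L_{\phi_d}^*$, and minimizing the empirical $\phi_d$-risk is the same as minimizing $\mathbb P_ng_f$. The rates depend on the following form of the condition of Tsybakov (2004), due to Herbei and Wegkamp (2006).

**Definition 5** *The margin condition at $d$ holds with exponent $\alpha\ge0$ and constant $c\ge1$ if, for every $s>0$, each of the events $\{|\eta(X)-d|\le s\}$ and $\{|\eta(X)-(1-d)|\le s\}$ has probability at most $cs^\alpha$.*

We need to bound the second moment of $g_f$ in terms of its mean. Bartlett and Wegkamp (2008, Lemmas 8–10) do so by comparing both with a weighted distance between $f$ and $f_d^*$, defined by cases. For the ordinary hinge loss, Steinwart and Scovel (2007) compare the two conditional moments directly. We also argue conditionally, and (2) reduces the comparison to the gap between the best decision and the second best.

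**Lemma 6** *If the margin condition holds and $|g_f|\le M$, then for every $s>0$,*

$$\mathrm Pg_f^2\le\frac Ms\,\mathrm Pg_f+2cM^2s^\alpha .$$

**Proof** Fix $x$, and let $\mathbb E_x$ denote expectation over $Y$ given $X=x$. Since $d\le1/2$, the two smallest of the three costs $\kappa_x(b)$ are $d$ and $\min\{\eta(x),1-\eta(x)\}$. Every decision other than $f_d^*(x)$ therefore has regret at least

$$m(x)=\left|\min\{\eta(x),1-\eta(x)\}-d\right|\le1 .$$

Let $U_t=\ell_{d,t}(Yf(x))-\ell_{d,t}(Yf_d^*(x))$. If $\operatorname{sgn}_tf(x)=f_d^*(x)$, then $U_t=0$. Otherwise $|U_t|\le1$ and $\mathbb E_xU_t\ge m(x)$. In both cases $m(x)\mathbb E_x|U_t|\le\mathbb E_xU_t$. By (2),

$$d\,g_f(x,Y)=\int_0^1U_t\,\mathrm dt+h(Yf(x)).$$

As $h\ge0$ and $m\le1$, the triangle inequality gives $m(x)\mathbb E_x|g_f|\le\mathbb E_xg_f$. Splitting according to whether $m(X)>s$, we find

$$\mathrm Pg_f^2\le\frac Ms\,\mathrm P(m|g_f|)+M^2\,\mathbb P\{m(X)\le s\}\le\frac Ms\,\mathrm Pg_f+2cM^2s^\alpha.$$

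■

Let $N(\varepsilon,L_\infty,\mathcal F)$ be the least size of a cover of $\mathcal F$ by closed $L_\infty$-balls of radius $\varepsilon$. The next proof keeps the covering argument and the process $\mathrm P-2\mathbb P_n$ of Bartlett and Wegkamp (2008). In place of their tail estimate it uses a standard exponential moment bound, of the kind that links the Bernstein and central conditions in van Erven et al. (2015).

**Theorem 7** *Assume the margin condition at $d$ with exponent $\alpha$ and constant $c$. Let $\mathcal F$ be a countable class of measurable functions with $\|f\|_\infty\le B$. Suppose that, for some $p\ge0$, we have $\log N(\varepsilon,L_\infty,\mathcal F)\le C\varepsilon^{-p}$ for all $\varepsilon>0$. If $\widehat f$ minimizes the empirical $\phi_d$-risk over $\mathcal F$, then*

$$\mathbb EL_{\phi_d}(\widehat f)-L_{\phi_d}^*\le2\inf_{f\in\mathcal F}\left(L_{\phi_d}(f)-L_{\phi_d}^*\right)+C'n^{-\frac{1+\alpha}{2+p+\alpha+p\alpha}},$$

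*where $C'=a\{6+(B+1)(4C+2c)\}$.*

**Proof** Set

$$M=a(B+1),\qquad s=n^{-1/(2+p+\alpha+p\alpha)},\qquad\varepsilon=s^{1+\alpha},\qquad\lambda=\frac s{2M}.$$

Since $\phi_d$ is $a$-Lipschitz, every $f\in\mathcal F$ has $|g_f|\le M$, and so $|\lambda g_f|\le1$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ and Lemma 6 give

$$\log\mathrm Pe^{-\lambda g_f}\le-\lambda\mathrm Pg_f+\lambda^2\mathrm Pg_f^2\le-\frac\lambda2\mathrm Pg_f+\frac{cs\varepsilon}2 .$$

By independence,

$$\mathbb E\exp\left\{\frac{n\lambda}2(\mathrm P-2\mathbb P_n)g_f\right\}\le\exp\left(\frac{ncs\varepsilon}2\right).\tag{6}$$

Form $\mathcal F_0$ by choosing one member of $\mathcal F$ from each ball of a minimal $\varepsilon$-cover. Then $\log|\mathcal F_0|\le C\varepsilon^{-p}=Cns\varepsilon$, by the choice of $s$. Let $Z=\max_{f\in\mathcal F_0}(\mathrm P-2\mathbb P_n)g_f$. Applying Jensen's inequality and summing (6) over $\mathcal F_0$, we obtain

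$$\mathbb EZ\le\frac2{n\lambda}\log\mathbb Ee^{n\lambda Z/2}\le\frac{4M}{ns}\left(Cns\varepsilon+\frac{ncs\varepsilon}2\right)=M(4C+2c)\,\varepsilon .$$

Some $f'\in\mathcal F_0$ lies within $2\varepsilon$ of $\widehat f$, so that $|g_{\widehat f}-g_{f'}|\le2a\varepsilon$. For every fixed $f\in\mathcal F$ it follows that

$$\mathrm Pg_{\widehat f}=2\mathbb P_ng_{\widehat f}+(\mathrm P-2\mathbb P_n)g_{\widehat f}\le2\mathbb P_ng_f+Z+6a\varepsilon .$$

Take expectations and then the infimum over $f$. ■

**Remark 8** *Theorem 12 of Bartlett and Wegkamp (2008) is the case $0\le p\le2$, with $C'$ left unspecified. Their Bernstein property (their Lemma 8) is not needed above, but it follows from Lemma 6. For $\alpha>0$, take $s=(\mathrm Pg_f)^{1/(1+\alpha)}$, or let $s\downarrow0$ if $\mathrm Pg_f=0$, to get*

$$\mathrm Pg_f^2\le(M+2cM^2)(\mathrm Pg_f)^{\alpha/(1+\alpha)}.$$
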